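# Latency symmetry and the cost of selfishness in delay-aware load balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider selfish organizations that split their requests among each other's servers. A request incurs a network latency and a handling time, which is a nondecreasing, convex, differentiable function of the server's load. The latencies satisfy the triangle inequality. We ask how much the system gains when they are also symmetric, or when the two directions of every link differ by a factor of at most $\kappa$.

For arbitrary such load functions, we prove that a Nash equilibrium costs no more than the optimal processing of $2+\kappa$ times the load, and that this factor is the best possible. Thus the factor is exactly 3 for symmetric latencies, and no constant suffices if the asymmetry is unbounded.

For polynomials of degree $d$ with nonnegative coefficients and for fixed $\kappa$, the price of anarchy is $(1+\kappa)^d e^{-\Theta(d^{2/3})}$ as $d\to\infty$. The tight bound for general splittable congestion games is $d^{\Theta(d)}$.

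For linear load functions, arbitrary speeds and symmetric latencies, the price of anarchy lies between $1.4057$ and $1.406$. Without symmetry it is $3/2$.

## I. Introduction

Organizations that pool their servers can offload peaks of demand to one another. Skowron and Rzadca [12] model such a federation as a game in which each organization divides its requests among the servers to minimize their total handling time and network latency. For identical servers of speed $s$, a common latency $c$ and average load $l_{av}$, they show that the price of anarchy is $1+2cs/l_{av}+O((cs/l_{av})^2)$. They study heterogeneous networks by simulation.

To our knowledge, the best guarantees for heterogeneous networks come from the general theory of atomic splittable congestion games. There the price of anarchy is $3/2$ for affine costs, and $\big((1+\sqrt{d+1})/2\big)^{d+1}$ for polynomials of degree $d\ge2$ with nonnegative coefficients [3], [10]. Both values are tight for that class of games.

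A federation has more structure. Every player is located at a server, and the network layer enforces the triangle inequality [12]. If latency is measured as round-trip time, it is also symmetric. Do these properties limit the damage caused by selfishness?

We show that the triangle inequality alone does not improve the linear bound, but that symmetry changes the picture. A large organization pays for the congestion it inflicts on itself, so it leaves room on its server for small foreign contributions. Under symmetric latencies, the foreigners who can reach it cheaply can also be reached by it cheaply. This bounds the difference between their marginal costs.

We obtain three results, all worst-case over the number of organizations, their loads and their heterogeneous servers. (i) For convex load functions and asymmetry at most $\kappa$, we find the exact trade-off between the cost of an equilibrium and the optimal cost of an increased load (Theorem 1). (ii) For fixed $\kappa$ and polynomials of growing degree with nonnegative coefficients, we find the base of the exponential growth of the price of anarchy and the order of the correction (Theorem 2). (iii) For the linear load functions of [12] and symmetric latencies, we determine the price of anarchy to within $0.0003$ (Theorem 3).

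## II. Mathematical model

**Organizations and servers.** There are $m$ organizations. Organization $i$ owns server $i$ and a divisible load of $n_i\ge0$ requests. It relays $r_{ij}\ge0$ of them to server $j$, with $\sum_j r_{ij}=n_i$. The load of server $j$ is $l_j=\sum_i r_{ij}$. If $l_j>0$, the *share* of $i$ in $j$ is $x_{ij}=r_{ij}/l_j$.

**Load functions.** The handling time on server $j$ is $f_j(l_j)$, where $f_j:[0,\infty)\to[0,\infty)$ is nondecreasing, convex and differentiable (cf. [13]). The *linear* model of [12] has $f_j(l)=l/(2s_j)$, where $s_j>0$ is the speed. We write $H_j(l)=l f_j(l)$, which is a convex function, and $z_+=\max(z,0)$.

**Communication delays.** The latencies $c_{ij}\ge0$ are finite and satisfy $c_{ii}=0$ and $c_{ij}\le c_{ik}+c_{kj}$. For $\kappa\ge1$, the network is *$\kappa$-symmetric* if $c_{ji}\le\kappa c_{ij}$ for all $i,j$. It is *symmetric* if this holds with $\kappa=1$.

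**Problem formulation.** Organization $i$ minimizes
$$C_i(r)=\sum_j r_{ij}\big(f_j(l_j)+c_{ij}\big).$$
The total cost is $C(r)=\sum_i C_i(r)$. Let $OPT(\alpha)$ be the minimal total cost when every $n_i$ is multiplied by $\alpha$, and let $OPT=OPT(1)$. The *price of anarchy* of a class of instances is the least $R$ such that $C(r)\le R\cdot OPT$ for all its instances and all their pure Nash equilibria $r$.

## III. Bids and potentials

This section provides one tool for bounding the optimum and one for constructing equilibria.

Given $r$, let $p_j=f_j(l_j)$. The marginal cost of $i$ on server $j$ is $p_j+r_{ij}f_j'(l_j)+c_{ij}$. Let $\lambda_i$ be its minimum over $j$. Since $C_i$ is convex in the variables of $i$, the state $r$ is an equilibrium if and only if this minimum is attained whenever $r_{ij}>0$. We call
$$b_i(j)=\lambda_i-c_{ij}$$
the *bid* of $i$ at $j$, and we denote the highest bid at $j$ by $u(j)=\max_i b_i(j)$. By the triangle inequality,
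$$b_k(j)-c_{ji}\le b_k(i)\le b_k(j)+c_{ij}. \tag{1}$$
The same inequalities hold for the highest bid of any fixed set of organizations, and for the second-highest bid.

**Lemma 1.** *In an equilibrium of a $\kappa$-symmetric network:*

*(a) $r_{ij}f_j'(l_j)=(b_i(j)-p_j)_+$ and $0\le\lambda_j\le u(j)\le H_j'(l_j)$;*

*(b) if $r_{ij}>0$, then $u(i)\ge\lambda_i\ge p_j+c_{ij}$, and hence $C(r)\le\sum_i n_iu(i)$;*

*(c) if $r_{ij}>0$, then $(1+\kappa)u(i)\ge u(j)+\kappa p_j$.*

*Proof.* We have $b_i(j)\le p_j+r_{ij}f_j'(l_j)$, with equality if $r_{ij}>0$. Together with $b_i(i)=\lambda_i$ and $r_{ij}\le l_j$, this gives (a) and (b). By (1), $u(i)\ge u(j)-\kappa c_{ij}$. Adding $\kappa u(i)\ge\kappa(p_j+c_{ij})$ gives (c). ∎

A *potential* is a function $q$ on the servers such that $q(i)\le q(j)+c_{ij}$ for all $i,j$. By (1), $u$ is a potential.

**Lemma 2.** *For every potential $q$,*
$$OPT(\alpha)\ge\alpha\sum_i n_iq(i)-\sum_j\sup_{y\ge0}\big(q(j)y-H_j(y)\big).$$
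*If $0\le q\le u$ for some equilibrium with loads $l_j$, then the $j$-th supremum is at most $l_jq(j)$.*

*Proof.* Substitute $c_{ij}\ge q(i)-q(j)$ into the cost of an optimal solution. For the second claim, $q(j)y-H_j(y)$ is concave in $y$, and by Lemma 1(a) its derivative at $l_j$ is nonpositive. So it suffices to consider $y\le l_j$. ∎

Conversely, we can prescribe the marginal costs and build an instance around them.

**Lemma 3.** *Fix latencies, an integer $d\ge1$ and positive numbers $\lambda_j,l_j$, and define $b_i$ and $u$ as above. Let $p_j>0$ be the unique solution of*
$$d\,p_j=\sum_i\big(b_i(j)-p_j\big)_+. \tag{2}$$
*Set*
$$f_j(y)=p_j(y/l_j)^d,\qquad r_{ij}=l_j\frac{(b_i(j)-p_j)_+}{d\,p_j},\qquad n_i=\sum_jr_{ij}.$$
*Then $r$ is an equilibrium. It remains one if we attach to each $j$, by a link of latency $u(j)$ in both directions, a reserve server with no own load and with load function $\zeta y^d$, $\zeta>0$.*

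*Proof.* The right side of (2) is continuous and nonincreasing in $p_j$, and positive at $0$. So $p_j$ is well defined, and $\sum_i r_{ij}=l_j$. The marginal cost of $i$ on $j$ equals $c_{ij}+\max(p_j,b_i(j))$. This is at least $\lambda_i$, with equality if $r_{ij}>0$. On the reserve of $j$, the marginal cost is $c_{ij}+u(j)\ge\lambda_i$. ∎

Attaching reserves preserves the triangle inequality and $\kappa$-symmetry. In all constructions we first let $\zeta\to0$. An alternative solution may therefore dispose of any request of $j$ at cost $u(j)$.

## IV. Arbitrary load functions

We start with a network in which Lemma 1(c) is almost tight for almost all requests. Fix $\kappa$, let $d$ be large, and put
$$\varepsilon=d^{-1/3},\qquad \gamma=1-\varepsilon,\qquad \theta=\frac{1+\varepsilon}{1+\varepsilon+\kappa\gamma},\qquad \mu=\frac{4\varepsilon}{\theta(1-\theta)}.$$
Then $\theta=1/(1+\kappa)+O(\varepsilon)$ and $\mu=O(\varepsilon)$. We assume $\varepsilon\le1/2$ and $\mu<1$.

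Take a complete $d$-ary tree with levels $0,\dots,D$. A node $i$ on level $k$ gets $\lambda_i=\theta^k$ and $l_i=(d\theta)^{-k}$, so $\sum l_i\lambda_i=1$ on each level. The latency from $i$ to its parent is $\gamma\lambda_i$, and in the opposite direction it is $\kappa\gamma\lambda_i$. All other latencies are sums along paths. We apply Lemma 3.

**Lemma 4.** *In this $\kappa$-symmetric instance, for every $\alpha>0$,*
$$C(r)\ge D(1-\mu)\gamma\theta, \tag{3}$$
$$OPT(\alpha)\le D\big[\varepsilon+(\alpha(\theta+\mu)-1)_+\big]+3\alpha/\varepsilon, \tag{4}$$
$$OPT\le D(\theta+\mu)^{d+1}+3/\varepsilon. \tag{5}$$

*Proof.* First, we list the bids at a node $j$. We count $j$ as its own ancestor.

- The ancestor $h\ge0$ levels above $j$ bids
$$\lambda_j\Big(\theta^{-h}-\kappa\gamma\sum_{e=0}^{h-1}\theta^{-e}\Big)=\lambda_j\big(1+\varepsilon-\varepsilon\theta^{-h}\big).$$
This is at most $\lambda_j$, and it is positive only if $\theta^{-h}<2/\varepsilon$.
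- Each child bids $\varepsilon\theta\lambda_j$.
- Any other node $i$ bids at most $0$. Its path to $j$ starts with two links, each of latency at least $\gamma\lambda_i\ge\lambda_i/2$.

In particular, $u(j)=\lambda_j$.

Second, let $j$ be an inner node. By (2), $dp_j\ge d(\varepsilon\theta\lambda_j-p_j)$, so $p_j\ge\varepsilon\theta\lambda_j/2$. The share of each ancestor is thus at most $\lambda_j/(dp_j)\le2\varepsilon^2/\theta$. Moreover,
$$\frac{2\varepsilon^2}{\theta}\sum_{h\ge0:\ \theta^{-h}<2/\varepsilon}\theta^{-h}\le\mu. \tag{6}$$
Hence the ancestors together have share at most $\mu$, and the children supply at least $(1-\mu)l_j$ requests. Each of these incurs latency $\gamma\theta\lambda_j$, which proves (3). As the children use $j$, we also get $p_j\le\varepsilon\lambda_j$.

Third, we build the alternative solutions. Every request that is owned by a leaf, or processed on a leaf in $r$, is sent to its owner's reserve. The requests processed on a leaf $j$ have owners with $\lambda_i<2\lambda_j/\varepsilon$, so in total they cost at most $2/\varepsilon$. The remaining requests of the leaves are processed on their parents in $r$, so they cost at most $\theta$. Together this is at most $3/\varepsilon$.

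Let $n_i'$ be the number of remaining requests of an inner node $i$. Siblings have equal shares in their parent, whose load is $d\theta l_i$. So $i$ relays at most $\theta l_i$ requests there. The descendants $h$ levels below $i$ have total load $\theta^{-h}l_i$. By (6), $i$ places at most $\mu l_i$ requests on itself and its inner descendants. Thus $n_i'\le(\theta+\mu)l_i$.

Processing these requests locally costs at most $(\theta+\mu)^{d+1}l_ip_i$, which gives (5). For (4), process $\min(\alpha n_i',l_i)$ requests locally, at cost at most $l_ip_i$, and send the rest to the reserve. ∎

**Theorem 1.** *Let $\kappa\ge1$ and $\alpha>0$. Every equilibrium of a $\kappa$-symmetric network satisfies*
$$OPT(\alpha)\ge(\alpha-1-\kappa)_+\,C(r).$$
*For all $\alpha$ and $\kappa$, the coefficient is the best possible. In particular, $C(r)\le OPT(2+\kappa)$, and $2+\kappa$ cannot be replaced by a smaller number.*

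*Proof.* (bound) By Lemma 1(c),
$$\sum_jl_ju(j)=\sum_{i,j}r_{ij}u(j)\le(1+\kappa)\sum_in_iu(i).$$
Lemma 2 with $q=u$ gives $OPT(\alpha)\ge(\alpha-1-\kappa)\sum_in_iu(i)$. For $\alpha\ge1+\kappa$ we conclude by Lemma 1(b). For smaller $\alpha$ the claim is trivial.

(tightness) Divide (4) by (3), let $D\to\infty$, and then let $d\to\infty$. The quotient tends to $(1+\kappa)\big(\frac{\alpha}{1+\kappa}-1\big)_+=(\alpha-1-\kappa)_+$. ∎

The theorem also tells how much hardware is needed to contain the effects of selfishness.

**Corollary 1.** *Give the selfish system $\alpha$ times the capacity, by replacing each $f_j(l)$ with $f_j(l/\alpha)$. Over $\kappa$-symmetric networks, the worst ratio of its equilibrium cost to the optimum of the original system is $\alpha/(\alpha-1-\kappa)$ if $\alpha>1+\kappa$, and is infinite otherwise.*

*Proof.* A state $r$ is an equilibrium of the upgraded system if and only if $r/\alpha$ is an equilibrium of the original system with loads $n_i/\alpha$. The first cost is $\alpha$ times the second. Apply Theorem 1 to the latter instance. ∎

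## V. Polynomial load functions

Let $PoA(d,\kappa)$ be the price of anarchy of $\kappa$-symmetric networks whose load functions are polynomials of degree at most $d$ with nonnegative coefficients. Such functions satisfy $lf'(l)\le df(l)$, so Lemma 1(a) gives
$$d\,p_j\,x_{ij}\ge b_i(j)-p_j\qquad\text{if } l_j>0. \tag{7}$$
Also, $OPT(\alpha)\le\alpha^{d+1}OPT$ for $\alpha\ge1$. Theorem 1 with $\alpha=(1+\kappa)(1+1/d)$ therefore yields, for every $d\ge1$,
$$PoA(d,\kappa)\le e(d+1)(1+\kappa)^d.$$

This estimate is too large by a factor $e^{\Theta(d^{2/3})}$. When Lemma 1(c) is almost tight, the highest bidder at $j$ is still almost the highest bidder at $i$. Along a chain of such steps, these bidders accumulate and take shares from the small ones. We capture this by a potential that counts them, at most one per scale.

### A. A refined potential

Fix an equilibrium and assume $\varepsilon=d^{-1/3}\le1/(48\kappa)$. For each integer power $t$ of $3/2$, *class $t$* consists of the organizations $k$ with $t\le\lambda_k<3t/2$. We consider only nonempty classes. Let $v_t(j)$ be the highest bid of class $t$ at $j$, so that $v_t(j)\le\min(u(j),3t/2)$. Define the following functions of the server:
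$$\chi_t=\Big(1-\frac{u-v_t}{\varepsilon t}-\frac{4\varepsilon t}{u}\Big)_+,\qquad N=\sum_t\chi_t,\qquad G=u\Big(1+\frac{\varepsilon N}{20}\Big),$$
with $\chi_t=0$ where $u=0$.

Class $t$ is *active* where $\chi_t>0$. An active class satisfies
$$\varepsilon t<\frac u4,\qquad v_t>u-\varepsilon t>\frac{3u}4,\qquad t>\frac{u}{3/2+\varepsilon}>\frac u2. \tag{8}$$
Summing a geometric series, we get
$$\sum_{t\text{ active}}u/t\le6. \tag{9}$$

**Lemma 5.** *We have $u\le G\le2u$, and $G/(2\kappa)$ is a potential.*

*Proof.* By (8), each term of (9) exceeds $4\varepsilon$. Hence $\varepsilon N\le3/2$, which gives the first claim. Next, write
$$G=u+\frac1{20}\sum_t\Big(\varepsilon u-\frac{u(u-v_t)}t-4\varepsilon^2t\Big)_+.$$
Regard this as a function of the variables $u$ and $v_t$ on the convex set given by $u\ge0$ and $v_t\le\min(u,3t/2)$. Inequalities (8) and (9) hold on this whole set.

Where the $t$-th summand is positive, its partial derivatives are $u/t$ and $\varepsilon-(u-v_t)/t-u/t$. Both have absolute value at most $u/t$, since $0<\varepsilon-(u-v_t)/t\le\varepsilon<u/t$. By (1), each variable differs by at most $\kappa c_{ij}$ between servers $i$ and $j$. Integrating along the segment gives $|G(i)-G(j)|\le(1+\frac{12}{20})\kappa c_{ij}$. ∎

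On average, $G$ satisfies a stronger inequality than Lemma 1(c).

**Lemma 6.** *If $l_j>0$, then $(1+\kappa)\sum_ix_{ij}G(i)\ge(1+\varepsilon/160)\,G(j)$.*

*Proof.* The case $u(j)=0$ is trivial. Otherwise, rescale the unit of time, together with the class thresholds, so that $u(j)=1$. Let $T$ be the largest class active at $j$, or $0$ if there is none. By (8), $\varepsilon T<1/4$.

Consider $i$ with $r_{ij}>0$, and let $\sigma_i=(1+\kappa)u(i)-1$. By Lemma 1(c), $\sigma_i\ge\kappa p_j\ge0$. We compare $N(i)$ with $N(j)$.

First, take a class $t$ active at $j$. By (1) and $c_{ij}\le u(i)$,
$$\big(u(i)-v_t(i)\big)-\big(1-v_t(j)\big)\le u(i)-1+\kappa c_{ij}\le\sigma_i.$$
Also $1/u(i)-1\le\kappa$. Thus $\chi_t(i)\ge\chi_t(j)-\sigma_i/(\varepsilon t)-4\kappa\varepsilon t$. Summed over the classes active at $j$, the loss is at most $6\sigma_i/\varepsilon+12\kappa\varepsilon T$.

Second, we show that the other classes contribute at least $1/2-4\sigma_i/\varepsilon$ to $N(i)$. We may assume $\sigma_i\le\varepsilon/8$. Then $u(i)\le0.51$, and by Lemma 1(b) and (1),
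$$\kappa\lambda_i\ge\kappa c_{ij}\ge1-u(i)\ge0.49.$$
Let $t$ be the class of $i$. Since $t\le\lambda_i\le u(i)\le0.51<1/(3/2+\varepsilon)$, this class is not active at $j$. Moreover, $\kappa t>1/4$ and
$$\kappa\big(u(i)-v_t(i)\big)\le\kappa u(i)-\kappa\lambda_i\le\sigma_i.$$
Hence $\chi_t(i)\ge1-4\sigma_i/\varepsilon-4\varepsilon$, which suffices.

Combining the two estimates, we obtain
$$N(i)\ge N(j)+\frac12-\frac{10\sigma_i}\varepsilon-12\kappa\varepsilon T.$$
Since $(1+\kappa)G(i)=(1+\sigma_i)(1+\varepsilon N(i)/20)\ge1+\sigma_i+\varepsilon N(i)/20$, it follows that
$$(1+\kappa)G(i)\ge G(j)+\frac\varepsilon{40}+\frac{\sigma_i}2-0.6\,\kappa\varepsilon^2T. \tag{10}$$

Let $\bar\sigma=\sum_ix_{ij}\sigma_i$, so that $\bar\sigma\ge\kappa p_j$. We claim that $0.6\,\kappa\varepsilon^2T\le\bar\sigma/2+\varepsilon/80$.

- If $T\le1$, the claim follows from $\varepsilon\le1/(48\kappa)$.
- If $p_j\ge1/4$, it follows from $\bar\sigma\ge\kappa/4$ and $\varepsilon T<1/4$.
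- Otherwise, let $k$ attain $v_T(j)>3/4$. By (7), $p_jx_{kj}\ge1/(2d)=\varepsilon^3/2$. As $u(k)\ge\lambda_k\ge T>1$, we have $\sigma_k\ge\kappa T$. The claim now follows from
$$\bar\sigma^2\ge(\kappa p_j)(x_{kj}\sigma_k)\ge\kappa^2\varepsilon^3T/2\ge2(\kappa\varepsilon^2T)^2.$$

Averaging (10) thus gives $(1+\kappa)\sum_ix_{ij}G(i)\ge G(j)+\varepsilon/80$. Since $G(j)\le2$, the lemma follows. ∎

### B. The price of anarchy

**Theorem 2.** *For every fixed $\kappa\ge1$, as $d\to\infty$,*
$$PoA(d,\kappa)=(1+\kappa)^d\,e^{-\Theta(d^{2/3})}.$$
*In particular, for symmetric latencies the price of anarchy is $2^{\,d-\Theta(d^{2/3})}$.*

*Proof.* (upper bound) Let $\beta=(1+\kappa)/(1+\varepsilon/160)$ and $\alpha=\beta(1+1/d)\ge1$. By Lemma 6, $\sum_jl_jG(j)\le\beta\sum_in_iG(i)$. By Lemma 5, both parts of Lemma 2 apply to $q=G/(2\kappa)$. With Lemma 1(b), they give
$$\alpha^{d+1}OPT\ge OPT(\alpha)\ge\frac{\alpha-\beta}{2\kappa}\sum_in_iG(i)\ge\frac{\beta}{2\kappa d}\,C(r).$$
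As $(1+1/d)^{d+1}\le4$, we obtain
$$PoA(d,\kappa)\le8\kappa d\,(1+\kappa)^d(1+\varepsilon/160)^{-d}=(1+\kappa)^de^{-\Omega(d^{2/3})}.$$

(tightness) Divide (3) by (5) and let $D\to\infty$. Since $\theta+\mu=(1+O(\varepsilon))/(1+\kappa)$,
$$PoA(d,\kappa)\ge(1-\mu)\gamma\theta\,(\theta+\mu)^{-d-1}=(1+\kappa)^de^{-O(d^{2/3})}.\qquad∎$$

## VI. Linear load functions

We now return to $f_j(l)=l/(2s_j)$. Here the potential combines the two highest bids, with weights chosen so that the latency paid by each request cancels.

**Theorem 3.** *For linear load functions with arbitrary speeds and symmetric latencies, the price of anarchy is greater than $1.4057$ and at most $1.406$.*

*Proof.* (upper bound) Let $A=1.203$, $B=0.203$ and $R=A+B=1.406$. Note that $A-B=1$.

Summing Lemma 1(a) over the organizations gives $p_j=\sum_k(b_k(j)-p_j)_+$. Hence $p$ is a potential. Indeed, if $p_i>p_j+c_{ij}$, then by (1) each term of the sum for $i$ is at most the corresponding term for $j$. This gives $p_i\le p_j$, a contradiction.

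Let $w(j)$ be the maximum of $p_j$ and the second-highest bid at $j$, counted with multiplicity. Let $g=Au+Bw$. Since $u$ and $w$ are potentials, so is $g/R$. By Lemma 2,
$$R\cdot OPT-C(r)\ge\sum_j\Big[\sum_ir_{ij}\big(g(i)-c_{ij}\big)-l_jp_j-\frac{s_jg(j)^2}{2R}\Big]. \tag{11}$$
We show that every bracket is nonnegative. If $l_j=0$, then $g(j)=0$ and the bracket vanishes.

Otherwise, let $k$ be an organization with the largest share $x$ in $j$, and let $y\ge0$ be the second-largest share. By Lemma 1(a), $u(j)=p_j(1+x)$ and $w(j)=p_j(1+y)$. Also, $\lambda_i=p_j(1+x_{ij})+c_{ij}$ for each $i$ that uses $j$.

For $k$ itself, $g(k)\ge A\lambda_k+B(w(j)-c_{kj})$, so
$$g(k)-c_{kj}\ge p_j(R+Ax+By).$$
For any other user $i$ of $j$, the bids at $i$ include $b_i(i)=\lambda_i$ and $b_k(i)\ge u(j)-c_{ij}$. Since $A\ge B$, we have $g(i)\ge A\lambda_i+B(u(j)-c_{ij})$, so
$$g(i)-c_{ij}\ge p_j(R+Ax_{ij}+Bx).$$
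Using $l_j=2s_jp_j$ and $\sum_i x_{ij}^2\ge x^2+y^2$, the bracket in (11) is at least $l_jp_j\Phi(x,y)$, where
$$\Phi(x,y)=R-1+A(x^2+y^2)+Bx(1-x+y)-\frac{(R+Ax+By)^2}{4R}.$$
Expanding and rounding the quadratic coefficients down, we get, for $x,y\ge0$,
$$\Phi(x,y)\ge0.0545-0.3985x-0.1015y+0.74267x^2+0.11615xy+1.19567y^2.$$
The right side is strictly convex. Its minimum over the plane is
$$0.0545-\frac{1.19567\cdot0.3985^2-0.11615\cdot0.3985\cdot0.1015+0.74267\cdot0.1015^2}{4\cdot0.74267\cdot1.19567-0.11615^2},$$
which exceeds $0.0545-0.19283/3.5384>0$.

(lower bound) Let $\theta=1/1.01$ and $\Delta=3300K$, for a large integer $K$. Take a complete $\Delta$-ary tree of *hubs* with levels $0,\dots,D$. A hub $j$ on level $k$ has scale $a_j=\theta^k$, and gets $\lambda_j=1.27a_j$ and $l_j=(\Delta\theta)^{-k}$. Thus $\sum l_ja_j=1$ on each level. The link between $j$ and its parent has latency $0.26a_j$.

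Each hub $j$ also has $3773K$ *satellites*, attached by links of latency $0.135a_j$, each with $\lambda=1.135a_j$. All links are symmetric, and latencies are sums along paths. We apply Lemma 3 with $d=1$. We let the prescribed loads of the satellites' servers tend to $0$, so the requests processed there can be ignored.

At a hub $j$, the hub itself bids $1.27a_j$ and its parent bids $1.0227a_j$. Each of its children and satellites bids exactly $a_j$. All other bids are below $0.8a_j$. To see this, follow a bid that is at most $1.0227$ times the local scale at some hub. At the next hub away from the bidder, it is at most $1.0227\cdot1.01-0.26$ times the local scale going down, and $(1.0227-0.26)/1.01$ times it going up. Both numbers are below $0.8$. At a satellite of $j$, the highest bid is $1.135a_j$.

By (2), the satellites force $p_j>0.8a_j$, so a hub is used only by itself and its neighbors. On levels $1,\dots,D-1$, equation (2) gives
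$$p_j=a_j\Big(1-\frac{0.7073}{7073K+3}\Big).$$
As $K\to\infty$, the shares tend to $0.27$ for the hub, $0.0227$ for its parent, $0.33$ for all its children, and $0.3773$ for all its satellites. The requests processed on one such level cost, in the limit,
$$1+0.0227\cdot0.26+0.33\cdot\frac{0.26}{1.01}+0.3773\cdot0.135>1.14178.$$
For a hub on levels $2,\dots,D-2$, the ratio $n_j/l_j$ tends to
$$0.27+0.0227\cdot1.01+0.33/1.01<0.61966.$$

In the alternative solution, each hub processes its own requests and each satellite uses its reserve. In the limit, each of the levels $2,\dots,D-2$ costs less than
$$0.61966^2+0.3773\cdot1.135<0.81222.$$
The other four levels cost $O(1)$, because $n_j\le4l_j$ for every hub. Letting $K\to\infty$ and then $D\to\infty$ gives a ratio of at least $1.14178/0.81222>1.4057$. ∎

The improvement over $3/2$ requires symmetry.

**Proposition 1.** *For linear load functions and latencies that satisfy only the triangle inequality, the price of anarchy is $3/2$.*

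*Proof.* The upper bound $3/2$ holds for all atomic splittable congestion games with affine costs [3].

For the lower bound, apply Lemma 3 with $d=1$ to a complete $\Delta$-ary tree of depth $D$. On level $k$, put $a_j=(3/4)^k$, $\lambda_j=4a_j/3$ and $l_j=(3\Delta/4)^{-k}$. Upward links have latency $0$ and downward links have latency $2$.

At an inner node $j$, the node itself bids $4a_j/3$, its children bid $a_j$, and all others bid at most $3a_j/4$. As $\Delta\to\infty$, we get $p_j\to a_j$, with share $1/3$ for $j$ and $2/3$ for its children. So each inner level costs $1$ in the limit. For inner nodes other than the root, $n_j/l_j\to\frac13+\frac23\cdot\frac34=\frac56$.

Keeping $2l_j/3$ requests on $j$ and sending the rest to its reserve costs $\frac49+\frac16\cdot\frac43=\frac23$ per level. The root and the leaves add $O(1)$. Let $D\to\infty$. ∎

## VII. Related work

The model is due to Skowron and Rzadca [12], who later studied cooperative algorithms for general load functions [13]. Kameda and Pourtallier [7] had shown that identical selfish hosts may forward jobs to each other, and that the resulting degradation can be unbounded. The price of anarchy theorem of [12] and the analysis in [7] concern identical servers. Our bounds allow arbitrary servers and topologies.

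For nonatomic players, Roughgarden and Tardos [11] proved that $OPT(\alpha)\ge(\alpha-1)C(r)$. Cominetti, Correa and Stier-Moses [3] showed that the nonatomic guarantees do not carry over to atomic splittable players. Theorem 1 recovers such a guarantee for our game, with the threshold moved from $1$ to exactly $1+\kappa$.

The upper bounds on the price of anarchy in [3] were improved for nonlinear costs by Harks [5]. Roughgarden and Schoppmann [10] determined the exact values for general splittable congestion games. Theorems 2 and 3 show that symmetric networks do strictly better, both for large degree and in the linear case. In a similar spirit, Benita et al. [1] improve nonatomic bounds by restricting the free-flow costs of the routes available to a player.

Bounding the price of anarchy by a dual solution built from an equilibrium is an established method [8], [9]. Lemma 2 is standard weak duality with a Kantorovich potential (see, e.g., [14]). The bids resemble the clients' contributions in the facility location algorithm of Jain and Vazirani [6]. Layered trees are a standard source of lower bounds in selfish load balancing [2], [4]. What we add is the choice of potentials, and trees that remain inefficient when every link can be used in both directions.

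## VIII. Conclusions

Symmetry of the latencies limits the cost of selfishness in a federation of servers. For convex load functions, an equilibrium in a symmetric network is no worse than the optimal processing of three times the load, and three is tight. For polynomials with nonnegative coefficients, the price of anarchy falls from the general bound $d^{\Theta(d)}$ to $2^{d-\Theta(d^{2/3})}$. In the linear model it falls from $3/2$ to a value in $(1.4057,\,1.406]$. We have not determined this value exactly, nor the constant hidden in $\Theta(d^{2/3})$.

Our lower bounds use deep trees and servers of very different speeds. They are therefore compatible with the smaller losses, of at most $1.15$, measured in the simulations of [12].
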